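# THERMALLY CYCLED GLAUBER DYNAMICS: REMOVING CRITICAL SLOWING DOWN IN THE MEAN-FIELD ISING MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent analyses of annealed jump processes obtain accuracy by moving the temperature slowly. For the mean-field Ising model on $d$ spins, they give KL error $\varepsilon$ after $O(d^5/\varepsilon)$ heat-bath updates from a uniform start. At the critical point $\beta=1$, the fixed-temperature chain mixes in $\Theta(d^{3/2})$ updates. We show that changing only the schedule does much better. An explicit periodic schedule, alternating above and below the critical temperature, samples the critical model to forward-KL error $\varepsilon$ in $O(d\log d\cdot\varepsilon^{-1/2}\log(1/\varepsilon))$ expected updates once $d\ge C/\varepsilon$. At fixed accuracy, the optimal cost among schedules with $\beta\le1+\delta$, for $0\le\delta\le1/2$, has order $d^{3/2}\log(2+\delta\sqrt d)/(1+\delta\sqrt d)$. The linear schedule needs $\Omega(d^2)$ updates. Repeated cycling is necessary: for each $k$, deterministic schedules in $[0,2]$ that cross the critical point at most $k$ times need $\Omega_k(d^{3/2})$ updates to reach a sufficiently small fixed error.

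## 1 INTRODUCTION

Annealing is usually analyzed as a tracking problem: one shows that the sampler stays near the Gibbs measure at the current temperature. He et al. (2026) bound the tracking error in reverse KL by a discrete transport action, and Anonymous (2026) gives a forward-KL counterpart. For the mean-field Ising model, both obtain $O(d^5\beta^2/\varepsilon)$ expected single-site updates.

The critical point is the natural place to test these bounds. At fixed $\beta\ne1$ and fixed total-variation accuracy, a constant schedule started from the uniform law needs only $O(d\log d)$ updates. This follows from Levin et al. (2010, Theorems 1 and 3), using spin-flip symmetry when $\beta>1$. At $\beta=1$, the same authors show that the mixing time is $\Theta(d^{3/2})$. This leads us to ask: *How fast can annealed Glauber dynamics sample the critical model when the temperature schedule is free to choose?*

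We answer this, up to constants at fixed accuracy, for schedules with values in $[0,2]$. The fast schedule we construct does not track the Gibbs path. Our contributions are the following.

1. We prove a forward-KL bound for a class of *balanced* schedules, which may vary arbitrarily fast (Theorem 1). A periodic two-temperature schedule in this class reaches any fixed accuracy in $O(d\log d)$ updates (Theorem 2).
2. We prove a lower bound that matches Theorem 2, at fixed accuracy, in both the dimension and the allowed overshoot $\delta\le1/2$. It holds even for adaptive schedules. We also show that the linear schedule costs $\Theta(d^2)$ at fixed total-variation accuracy (Theorem 3).
3. We prove that a deterministic schedule with at most $k$ crossings of the critical point cannot beat $d^{3/2}$ once the required error is below a constant depending on $k$ (Theorem 4).

**Table 1:** Expected updates needed to sample the critical model from a uniform start, at fixed total-variation error $\varepsilon\le1/2$.

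| Schedule | Cost |
|---|---|
| Linear, from $0$ to $1$ | $\Theta(d^2)$ |
| Best with $\beta\le1$ | $\Theta(d^{3/2})$ |
| Best deterministic with $\beta\le2$ and at most $k$ crossings, if $\varepsilon<\varepsilon_k$ | $\Theta(d^{3/2})$ |
| Best with $\beta\le1+\delta$, for fixed $\delta\in(0,1]$ | $\Theta(d\log d)$ |

## 2 PRELIMINARIES

Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. Subscripts on $O(\cdot)$ indicate any further dependence.

### 2.1 Annealed Glauber Dynamics

Let $\mu_\beta(x)\propto\exp(\frac\beta d\sum_{i<j}x_ix_j)$ on $\{-1,+1\}^d$. The target is $\mu_1$. A *schedule* is a piecewise continuous function $\beta:[0,\tau]\to[0,2]$, deterministic unless stated otherwise.

The process starts from the uniform law. Each site is resampled at rate one from its conditional law under $\mu_{\beta(t)}$. We write $\rho^{\rm out}$ for the law at time $\tau$. The expected number of updates is $T=d\tau$. This is Algorithm 1 of Anonymous (2026), with time measured in sweeps.

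The magnetization $M_t=\sum_iX_t^i$ is a birth-and-death process on $\mathcal M=\{-d,-d+2,\dots,d\}$. It jumps from $z$ to $z\pm2$ at rate

$$r_\pm(z)=\frac{d\mp z}{4}\Big(1\pm\tanh\frac{\beta(z\pm1)}d\Big).\tag{1}$$

Let $L_t$ be its generator, $\rho_t$ its law, and $\bar\mu$ the magnetization law under $\mu_1$. Both $\rho^{\rm out}$ and $\mu_1$ are uniform given the magnetization. Their KL and total-variation distances therefore equal those between $\rho_\tau$ and $\bar\mu$.

Under $\mu_1$, the variable $M/d^{3/4}$ converges in law to $\gamma_0\propto e^{-V}$, where $V(y)=y^4/12$ (Ellis & Newman, 1978; see Lemma 3).

### 2.2 The Moving Frame

To first order, the drift of $M_t$ is $(\beta-1)M_t$. We remove this dilation by setting

$$\ell(t)=d^{3/4}\exp\Big(-\int_t^\tau(\beta(s)-1)\,ds\Big),\qquad Y_t=\frac{M_t}{\ell(t)}.$$

The generator of $Y_t$ is then close to $a\,\partial_y^2-b\,V'\partial_y$ (Lemma 2), where

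$$a(t)=\frac d{\ell(t)^2},\qquad b(t)=\frac{\beta(t)^3\ell(t)^2}{d^2}.$$

**Definition 1 (Balanced schedule).** *Let $\varphi(t)=\int_0^t(b-a)\,ds$. For $\eta\in(0,1/8]$, a schedule is $\eta$-balanced if $\beta\in[1/2,3/2]$ and $\max\{a,b,|\varphi|\}\le\eta$ throughout $[0,\tau]$.*

## 3 THERMALLY CYCLED GLAUBER DYNAMICS

Section 3.1 gives a guarantee for all balanced schedules. Section 3.2 applies it to a periodic one.

### 3.1 Convergence guarantee for balanced schedules

**Theorem 1 (Forward-KL bound).** *Every $\eta$-balanced schedule with $\int_0^\tau a\,dt\ge1$ satisfies*

$$\mathrm{KL}(\rho^{\rm out}\|\mu_1)\le C\exp\Big(-c\int_0^\tau a\,dt\Big)+C\eta^2.$$

The first term is the initialization error, and the second is the price of imbalance. For $\beta\equiv1$ we have $a=b=d^{-1/2}$, which gives the usual critical time scale.

The product $ab=\beta^3/d$ is always small. However, heating shrinks $\ell$ and amplifies the noise $a$, while cooling enlarges $\ell$ and amplifies the restoring force $b$. Both effects grow exponentially in time. Alternating them makes the *time averages* of $a$ and $b$ large and equal, and Theorem 1 shows that this suffices. The proof is in Appendix B.

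**Remark 1 (Relation to Hamiltonian amplification and precooling).** Speeding up an evolution by conjugating it with dilations is known in quantum control. Arenz et al. (2020) use squeezing to amplify quadratic Hamiltonians, and Beauchard & Pozzoli (2024) use dilations for small-time control of Schrödinger equations. Our mechanism is a dissipative analogue, in which the temperature supplies the dilation. Gal & Raz (2020) showed that a non-monotone temperature protocol can accelerate relaxation.

**Remark 2 (Relation to the relative entropy method).** The proof follows the method of Yau (1991), with the entropy inequality in the form used by Jara & Menezes (2018). Anonymous (2026) differentiates the entropy relative to $\mu_{\beta(t)}$. We use a dilated approximation of the *terminal* law instead, and cancel the oscillating source term with two correctors.

### 3.2 Application: a periodic two-temperature schedule

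> **Algorithm 1** Thermally cycled Glauber dynamics
>
> **Require:** $\delta\in(0,1/2]$ and $\eta\in(0,1/8]$ with $\Lambda:=\eta\delta\sqrt d\ge2$; number of cycles $N$
>
> 1. Set $t_-=\frac1{2\delta}\log\Lambda$ and $t_+=\frac1{2\delta}\log\frac{\Lambda}{1+3\delta^2}$.
> 2. Draw $X$ uniformly.
> 3. Repeat $N$ times:
>    - run the dynamics at $\beta=1+\delta$ for time $t_+$;
>    - run it at $\beta=1-\delta$ for time $t_++t_-$;
>    - run it at $\beta=1+\delta$ for time $t_-$.
> 4. Return $X$.

Define

$$\mathcal T(d,\delta):=d^{3/2}\,\frac{\log(2+\delta\sqrt d)}{1+\delta\sqrt d}.$$

This has order $d^{3/2}$ for $\delta\le d^{-1/2}$, and order $d\log d$ for fixed $\delta>0$.

**Theorem 2 (Thermal cycling).** *For $N\ge2/\eta$, Algorithm 1 satisfies*

$$\mathrm{KL}(\rho^{\rm out}\|\mu_1)\le C(e^{-cN\eta}+\eta^2),\qquad T\le\frac{2Nd\log\Lambda}{\delta}.$$

*For all $\delta\in[0,1/2]$ and $\varepsilon\in(0,1/2]$, some schedule with values in $[1-\delta,1+\delta]$ achieves $\mathrm{KL}(\rho^{\rm out}\|\mu_1)\le\varepsilon$ with*

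$$T\le C\,\mathcal T(d,\delta)\,\varepsilon^{-1/2}\log(1/\varepsilon).$$

*One may use Algorithm 1 when $\delta\sqrt{\varepsilon d}$ exceeds a universal constant, and $\beta\equiv1$ otherwise.*

The proof is in Appendix C.

**Remark 3 (Comparison with Anonymous (2026, Theorem 2) and He et al. (2026, Theorem 7.5)).** At $\beta=1$, Theorem 2 improves the forward-KL bound $O(d^5/\varepsilon)$ in both $d$ and $\varepsilon$. We do not prove a reverse-KL upper bound.

The output law depends continuously on the schedule in $L^1$. Our schedule can therefore be replaced by a smooth one in $[0,1+\delta]$ with $\beta(0)=0$ and $\beta(\tau)=1$, at an arbitrarily small cost in KL. The improvement is thus available to the existing algorithm on a $C^1$ Gibbs path.

**Remark 4 (Comparison with other samplers).** The mean-field model can be sampled directly by first drawing its magnetization. Non-reversible lifting also shortens its critical time scale (Bierkens & Roberts, 2017). Our results concern what the temperature alone can achieve when the heat-bath update is kept.

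## 4 LOWER BOUNDS FOR ANNEALING SCHEDULES

The lower bounds are stated in total variation. By Pinsker's inequality, they apply to both orientations of KL. The proofs are in Appendices D and E.

### 4.1 Bounded overshoot and the linear schedule

**Theorem 3 (Cost of a schedule).** *Let $d$ exceed a universal constant, and suppose $\|\rho^{\rm out}-\mu_1\|_{\rm TV}\le1/2$.*

*(a) If $\beta\le1+\delta$ throughout, with $\delta\in[0,1]$, then $T\ge c\,\mathcal T(d,\delta)$. This also holds when $\beta(t)$ is chosen from the past of the process, with $\tau$ deterministic.*

*(b) If $\beta(t)=t/\tau$, then $T\ge cd^2$.*

*Conversely, for each $\varepsilon>0$, the linear schedule has total-variation error at most $\varepsilon$ once $T\ge C_\varepsilon d^2$.*

Theorems 2 and 3(a) identify $\mathcal T(d,\delta)$ as the optimal order at fixed accuracy, uniformly in $\delta\in[0,1/2]$. Part (b) shows that no analysis of the linear schedule can lower the exponent $5$ below $2$.

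### 4.2 Bounded number of crossings

A schedule has *at most $k$ crossings* if $[0,\tau]$ splits into $k+1$ intervals, on each of which either $\beta\ge1$ throughout or $\beta\le1$ throughout. Every monotone schedule has at most one crossing.

**Theorem 4 (Repeated cycling is necessary).** *For every $k\ge0$ there are $\varepsilon_k>0$ and $d_k$ with the following property. For $d\ge d_k$, every deterministic schedule in $[0,2]$ with at most $k$ crossings and $T\le\varepsilon_kd^{3/2}$ satisfies $\|\rho^{\rm out}-\mu_1\|_{\rm TV}\ge\varepsilon_k$.*

The obstruction lies in the tails. In a fast schedule, the noise and the restoring force act at different times. If the noise acts last, the limiting law has tails at least as heavy as a Gaussian. If the restoring force acts last, it has bounded support. The law $\gamma_0$ has neither property.

## 5 CONCLUSION AND DISCUSSION

For the critical mean-field Ising model at fixed accuracy, the best schedule in $[0,2]$ costs $\Theta(d\log d)$ updates, and a periodic schedule attains this order. The optimal dependence on $\varepsilon$ remains open, and our proof gives no explicit value for $\varepsilon_k$. We have not treated unbounded schedules. The argument uses the fact that the magnetization is Markov, so other graphs would need further ideas.

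## A USEFUL FACTS

Extend (1) to real $z$. Set $A=2(r_+-r_-)$, $B=2(r_++r_-)$, and $\kappa=\ell^2/d^2$. Then $A$ is odd, $B$ is even, and $r_++r_-\le d$ on $\mathcal M$.

**Lemma 1 (Rates).** *Let $\beta\in[0,2]$. There is a universal $c_0>0$ such that*

$$zA(z)\le(\beta-1)z^2-c_0\beta^3z^4/d^2,\qquad z\in\mathcal M.\tag{2}$$

*For real $|z|\le d+2$ and $0\le j\le4$,*

$$|r_\pm^{(j)}|\le Cd^{1-j},\qquad|A|\le C|z|,\qquad|B-d|\le C(1+z^2/d),\qquad|B'|\le C|z|/d.$$

*Moreover,*

$$A(z)=d\tanh\frac{\beta z}d-z+A_1(z)=(\beta-1)z-\frac{\beta^3z^3}{3d^2}+A_2(z),$$

*where $A_1,A_2$ are odd, $|A_1'|\le C/d$, and $|A_2'|\le C(1/d+z^4/d^4)$.*

*Proof.* With $m=z/d$ and $h=1/d$,

$$\frac{A(z)}d=-m+\frac{1-m}2\tanh\beta(m+h)+\frac{1+m}2\tanh\beta(m-h).$$

For $1\le z\le d$, this is at most $\tanh\beta m-m$, since $\tanh$ is concave and increasing on $[0,\infty)$. The inequality $\tanh u\le u-c_0u^3$ on $[0,2]$ and the oddness of $A$ give (2).

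The functions $r_\pm/d$ are smooth in $(m,h,\beta)$, which ranges over a compact set. This bounds $r_\pm^{(j)}$. The next three bounds follow from parity and $B(0)=d+O(1)$. The mean value theorem in $h$ bounds $A_1'$. Taylor expansion of $\tanh'$ then bounds $A_2'$. □

For a test function $F$, we have $\frac d{dt}\mathbb EF(Y_t)=\mathbb E\,\mathcal G_tF(Y_t)$, where

$$\mathcal G_tF(y)=(1-\beta)yF'(y)+\sum_\pm r_\pm(\ell y)\big(F(y\pm2/\ell)-F(y)\big).$$

**Lemma 2 (Generator in the moving frame).** *Let $\ell y\in\mathcal M$ and $v(y)=(\beta-1)y-A(\ell y)/\ell$. Write $[F]_j=\operatorname{ess\,sup}_{|y'-y|\le2/\ell}|F^{(j)}(y')|$. If $F'$ is locally Lipschitz, then*

$$yv(y)\ge c_0by^4,\qquad|v(y)|\le b|y|^3+C|y|/d,\qquad|\mathcal G_tF+vF'|\le2a[F]_2.\tag{3}$$

*If also $\sqrt d\le\ell\le d$ and $F\in C^4$, then*

$$\big|\mathcal G_tF-aF''+bV'F'\big|\le C(d^{-1}+\kappa^2)(1+|y|^5)\max_{1\le j\le4}[F]_j.\tag{4}$$

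*Proof.* The first two bounds in (3) follow from Lemma 1 and $|u-\tanh u|\le|u|^3/3$. The third is Taylor's theorem with $r_++r_-\le d$.

For (4), the jump part of $\mathcal G_tF$ equals

$$\frac A\ell F'+\frac B{\ell^2}F''+\frac{2A}{3\ell^3}F'''+O(d\ell^{-4}[F]_4).$$

Lemma 1 and $\ell^2\ge d$ give

$$\frac A\ell=(\beta-1)y-bV'+O\Big(\frac{|y|}d+\kappa^2|y|^5\Big),\qquad\frac B{\ell^2}=a+O\Big(\frac{1+y^2}d\Big).$$

Finally, $|A|/\ell^3\le C|y|/d$ and $d\ell^{-4}\le1/d$. □

**Lemma 3 (Critical magnetization law).** *Let $w(z)=\sqrt{\pi d/2}\;2^{-d}\binom d{(d+z)/2}e^{z^2/(2d)}$, so that $\bar\mu\propto w$. For $z\in\mathcal M$ and $y=z/d^{3/4}$,*

$$|\log w(z)+V(y)|\le C(1+y^6)/\sqrt d,\qquad w(z)\le Ce^{-y^4/24}.$$

*Consequently, $\max\bar\mu=O(d^{-3/4})$, and $M/d^{3/4}\Rightarrow\gamma_0$ under $\mu_1$.*

*Proof.* Put $m=z/d$ and $I(m)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}$. Note that $dm^4=y^4$, $dm^6=y^6/\sqrt d$, and $m^2=y^2/\sqrt d$.

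For $|m|\le1/2$, Stirling's formula gives $\log w=-d(I(m)-m^2/2)+O(m^2+1/d)$. This implies both bounds.

For $|m|>1/2$, the first bound follows from $|\log w|+V\le Cd$. The second follows from the Chernoff bound $w\le C\sqrt d\,e^{-y^4/12}$ and $y^4\ge d/16$. The last two assertions follow by taking Riemann sums. □

We use two further standard facts. First, Cauchy–Schwarz and $\sum(\sqrt\rho-\sqrt\nu)^2\le\mathrm{KL}(\rho\|\nu)$ give

$$|\mathbb E_\rho F-\mathbb E_\nu F|^2\le2(\mathbb E_\rho F^2+\mathbb E_\nu F^2)\,\mathrm{KL}(\rho\|\nu).\tag{5}$$

Second, the discrete-time heat-bath chain for $\mu_1$ has worst-case mixing time at most $Cd^{3/2}$ (Levin et al., 2010, Theorem 2). Apply submultiplicativity and average over the Poisson number of updates. From any start, the law $\rho$ after time $s$ at $\beta=1$ then satisfies

$$\|\rho-\mu_1\|_{\rm TV}\le2e^{-cs/\sqrt d}.\tag{6}$$

## B PROOF OF THEOREM 1

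### B.1 Main argument

Write $\sigma=a+b$ and $y=z/\ell(t)$. Functions of $y$ are regarded as functions on $\mathcal M$. The symbol $P$ denotes a bound of the form $C(1+|y|)^C$. Since $a\kappa=1/d$ and $\kappa\le8b\le8\eta$, Definition 1 gives

$$\sqrt{8d}\le\ell\le d,\qquad d^{-1}+\kappa^2\le C\sigma\eta\le C\eta^2.\tag{7}$$

**Reference path.** We soften the tails of $V$ by setting

$$U(y)=\frac{y^4}{12(1+\eta y^2)},\qquad\psi_t(z)=e^{-U(z/\ell(t))},\qquad\nu_t=\frac{\psi_t}{Z_t}\ \text{ on }\mathcal M,$$

where $Z_t$ normalizes. Let $\gamma_\eta\propto e^{-U}$ be the corresponding probability measure on $\mathbb R$. With $u=\eta y^2$,

$$V-U=\frac{\eta y^6}{12(1+u)},\qquad U'=\frac y{6\eta}\cdot\frac{u(2+u)}{(1+u)^2},\qquad U''=\frac{y^2(6+3u+u^2)}{6(1+u)^3}.$$

These formulas imply three properties.

- **(U1)** $U^{(j)}=V^{(j)}+O(\eta P)$ for $0\le j\le4$.
- **(U2)** $U$ is convex and $0\le U\le V$. For $|y|\ge1$, we have $U\ge y^2/24$ and $U''\ge1/12$.
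- **(U3)** If $|z|,|z'|\le d+2$ and $|z-z'|\le2$, then $|\log\psi_t(z)-\log\psi_t(z')|\le\frac{d+2}{3\eta\ell^2}\le\frac a\eta\le1$.

By (U2) and (7), $c\ell\le Z_t\le C\ell$. Define

$$H(t)=\mathrm{KL}(\rho_t\|\nu_t),\qquad g=(V')^2-V'',\qquad G(t)=\mathbb E_{\rho_t}g-\gamma_\eta(g).$$

The next two lemmas are proved in Sections B.2 and B.3.

**Lemma 4 (Moments).** *For every polynomial $F$, uniformly in $t$,*

$$\mathbb E_{\rho_t}|F|+\mathbb E_{\nu_t}|F|=O_F(1),\qquad\mathbb E_{\nu_t}F=\gamma_\eta(F)+O_F(\eta^2),\qquad\gamma_\eta(F)=\gamma_0(F)+O_F(\eta).$$

**Lemma 5 (Entropy production).** *For almost every $t$,*

$$H'\le-ca(H+H^2)+(a-b)G+C\sigma\eta(\sqrt H+\eta).$$

**Initialization error.** Choose $t_1$ with $\int_0^{t_1}a=1$. Then $\int_0^{t_1}\sigma=2+\varphi(t_1)\le3$. Since $|G|\le C$, Lemma 5 gives

$$(1+H)'\le-ca(1+H)^2+C\sigma(1+H).$$

Thus $q=1/(1+H)$ satisfies $q'\ge ca-C\sigma q$. Integrating gives $q(t_1)\ge c$, that is, $H(t_1)\le C$.

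**Cancelling the oscillating term.** By Lemma 4 and (5), $\mathbb E_{\rho_t}F=\gamma_0(F)+O_F(\sqrt H+\eta)$ for every polynomial $F$. Integration by parts gives $\gamma_0(V'g')=\gamma_0(g'')=:\Gamma$. Applying (4) to $g$ and using (7), we obtain

$$|G|\le C(\sqrt H+\eta),\qquad G'=(a-b)\Gamma+O\big(\sigma(\sqrt H+\eta)\big).\tag{8}$$

Set

$$\Psi=H+\varphi G+\tfrac12\Gamma\varphi^2+C_1\eta^2.$$

Since $|\varphi|\le\eta$, a large enough universal $C_1$ ensures

$$H/2\le\Psi\le2H+C\eta^2.\tag{9}$$

Now differentiate, using $\varphi'=b-a$. The term $\varphi'G$ cancels $(a-b)G$ from Lemma 5. The term $\Gamma\varphi\varphi'$ cancels the leading part of $\varphi G'$. Hence

$$\Psi'\le-caH+C\sigma\eta(\sqrt H+\eta).$$

By (9) and Young's inequality, there is a universal $c_1>0$ such that

$$\Psi'\le-4c_1a\Psi+c_1\sigma\Psi+C\sigma\eta^2=c_1(2\varphi'-\sigma)\Psi+C\sigma\eta^2.$$

Apply Grönwall's inequality to $e^{-2c_1\varphi}\Psi$ on $[t_1,\tau]$. Since $\Psi(t_1)\le C$ and $|\varphi|\le1$, this gives

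$$H(\tau)\le Ce^{-c_1\int_0^\tau a}+C\eta^2.\tag{10}$$

**Completion of the argument.** At time $\tau$, we have $\ell=d^{3/4}$ and $d^{-1/2}=a(\tau)\le\eta$. Put $W=-U-\log w$, so that $\bar\mu\propto\nu_\tau e^{-W}$. Lemma 3 gives $|W|\le C\eta(1+y^6)$. Using $\log x\le x-1$,

$$\begin{aligned}\mathrm{KL}(\rho_\tau\|\bar\mu)&=H(\tau)+\mathbb E_{\rho_\tau}W+\log\mathbb E_{\nu_\tau}e^{-W}\\&\le H(\tau)+(\mathbb E_{\rho_\tau}-\mathbb E_{\nu_\tau})W+\mathbb E_{\nu_\tau}[e^{-W}-1+W].\end{aligned}$$

The middle term is at most $C\eta\sqrt{H(\tau)}$ by (5) and Lemma 4. The last is at most $\mathbb E_{\nu_\tau}[W^2(1+e^{-W})]$. This is at most $C\eta^2$, because $\nu_\tau e^{-W}=w/Z_\tau\le Ce^{-y^4/24}/\ell$. Together with (10), this proves Theorem 1. □

### B.2 Proof of Lemma 4

Fix an integer $p\ge1$ and let $m(t)=1+\mathbb EY_t^{2p}$. By (3) and $\ell\ge2$, there are $K,K'>0$ depending only on $p$ such that

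$$m'\le Kam-2pc_0b\,\mathbb EY_t^{2p+2}\le K(a-2b)m+K'b.$$

The second step uses $2pc_0y^{2p+2}\ge2K(1+y^{2p})-K'$. Therefore

$$(e^{K\varphi}m)'\le b\,\big(K'e^K-Ke^{K\varphi}m\big),$$

and so $e^{K\varphi}m\le\max\{m(0),K'e^K/K\}$. Since $M_0$ is a sum of independent signs and $\ell(0)\ge\sqrt d$, we have $m(0)=O_p(1)$. This bounds the moments of $\rho_t$. Those of $\nu_t$ are bounded by (U2).

The midpoint rule with mesh $2/\ell$ has error at most $C\ell^{-2}\int|(Fe^{-U})''|$. By (U2), the integral of $|F|e^{-U}$ over $|y|\ge d/\ell=\kappa^{-1/2}$ is $O_F(\kappa^2)$. Thus

$$\frac2\ell\sum_{z\in\mathcal M}F(y)e^{-U(y)}=\int_{\mathbb R}Fe^{-U}+O_F(\ell^{-2}+\kappa^2).$$

The error is $O_F(\eta^2)$ by (7). Dividing by the same identity for $F=1$ proves the second assertion. The third follows from $0\le e^{-U}-e^{-V}\le\eta y^6e^{-U}$. □

### B.3 Proof of Lemma 5

We suppress $t$. Let $f=\rho/\nu>0$, and write $\nabla F(z)=F(z+2)-F(z)$. Set

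$$\mathcal D=\ell^2\sum_{z<d}\nu(z)\big(\nabla\sqrt f(z)\big)^2,\qquad R=\frac{L^*\nu}\nu-\partial_t\log\nu,$$

where $L^*$ is the adjoint for counting measure. Note that $\mathbb E_\nu R=0$.

We have $H'=\mathbb E_\rho[L\log f-\partial_t\log\nu]$. Apply $x\log(x'/x)\le x'-x-(\sqrt{x'}-\sqrt x)^2$ to each jump. On every edge of $\mathcal M$, at least one of the two jump rates exceeds $cd$. Neighboring values of $\nu$ are comparable by (U3). Since $d=a\ell^2$, it follows that

$$H'\le-ca\mathcal D+\mathbb E_\rho R.$$

The lemma now follows from the next two facts.

**Fact 1 (Dissipation).** $H+H^2\le C\mathcal D$.

*Proof.* By (U2), $(U-\frac1{24}\cos y)''\ge1/48$. The Bakry–Émery criterion and the Holley–Stroock perturbation lemma therefore give $\mathrm{Ent}(F^2)\le C\,\mathbb E(F')^2$ for $\gamma_\eta$ conditioned on any interval.

Take the interval $|\ell y|\le d+1/2$. Let $F(y)=\sqrt{f(z)}$ on each plateau $|\ell y-z|\le1/2$, $z\in\mathcal M$, and interpolate linearly between plateaus. By (U3), the plateau at $z$ and its adjacent ramps each have mass comparable to $\nu(z)$. The slopes are $\ell\nabla\sqrt f$, so $\mathbb E(F')^2\le C\mathcal D$.

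The formula $\mathrm{Ent}(f)=\inf_{s>0}\mathbb E[f\log(f/s)-f+s]$ has a nonnegative integrand. Keeping only the plateaus shows that $H=\mathrm{Ent}_\nu(f)\le C\,\mathrm{Ent}(F^2)$. Hence $H\le C\mathcal D$.

Next, (U1) and (U3) give

$$|\nabla\sqrt\rho|\le C\sqrt\nu\,|\nabla\sqrt f|+\sqrt\rho\,P/\ell.$$

Cauchy–Schwarz and Lemma 4 then yield

$$\max\rho\le\frac1{d+1}+\sum|\nabla\rho|\le\frac1\ell+2\Big(\sum(\nabla\sqrt\rho)^2\Big)^{1/2}\le\frac{C(1+\sqrt{\mathcal D})}\ell.$$

Therefore $H\le\log(Z\max\rho)+\mathbb E_\rho U\le C+\log(1+\sqrt{\mathcal D})$. This gives $H^2\le C\mathcal D$ when $\mathcal D\ge1$. When $\mathcal D\le1$, the same bound follows from $H\le C\mathcal D$. □

**Fact 2 (Source term).** $\mathbb E_\rho R\le(a-b)G+C\sigma\eta(\sqrt H+\eta)$.

*Proof.* For $z\in\mathcal M$, define

$$S(z)=\frac{(r_+\psi)(z-2)+(r_-\psi)(z+2)}{\psi(z)}-r_+(z)-r_-(z),\qquad R^\sharp=S-\partial_t\log\nu.$$

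Then $R^\sharp=R$ except at $z=\pm d$, where $S$ includes an extra nonnegative inflow from $\pm(d+2)$. Thus $R\le R^\sharp$, and

$$\mathbb E_\nu R^\sharp=\mathbb E_\nu(R^\sharp-R)\le C\frac d\ell\,e^{-(d/\ell)^2/24}\le C\kappa^3\le C\sigma\eta^2.\tag{11}$$

By (U1) and (U3), $|\psi^{(j)}(z')|\le\ell^{-j}P\psi(z)$ for $|z'-z|\le2$ and $j\le4$. Taylor's theorem in $z$, Lemma 1, and $\ell\le d$ give

$$S\psi=-(A\psi)'+(B\psi)''-\tfrac23(A\psi)'''+O(d\ell^{-4}P\psi).$$

The same bounds give $|(A\psi)'''|\le\ell^{-2}P\psi$, so the last two terms are $O(P\psi/d)$. For the first two terms, Lemma 1 gives

$$-\frac{(A\psi)'}\psi=(\beta-1)(yU'-1)+b(V''-V'U')+O\big((d^{-1}+\kappa^2)P\big),$$

$$\frac{(B\psi)''}\psi=a\big((U')^2-U''\big)+O(P/d).$$

Since $\ell'=(\beta-1)\ell$, we also have $\partial_t\log\nu=(\beta-1)yU'-\partial_t\log Z$. The terms $(\beta-1)yU'$ cancel exactly. By (U1) and (7),

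$$R^\sharp=(a-b)g+\zeta+O(\sigma\eta P),$$

where $\zeta$ does not depend on $z$.

Now write $\mathbb E_\rho R\le(\mathbb E_\rho-\mathbb E_\nu)R^\sharp+\mathbb E_\nu R^\sharp$. The constant $\zeta$ drops out of the difference. The remainder contributes at most $C\sigma\eta\sqrt H$ by (5) and Lemma 4. Lemma 4 also gives $(\mathbb E_\rho-\mathbb E_\nu)g=G+O(\eta^2)$. Combining these with (11) proves the fact. □

## C PROOF OF THEOREM 2

**The schedule is balanced.** Let $\omega=1+3\delta^2\le2$ and $x=\ell^2/d^{3/2}$. Then $a=1/(x\sqrt d)$ and $b=\beta^3x/\sqrt d$.

The integral of $\beta-1$ over a cycle is zero, so $x=1$ at the endpoints of every cycle. Within a cycle, $x$ rises to $\Lambda/\omega$, falls to $1/\Lambda$, and returns to $1$, with $|(\log x)'|=2\delta$. It traverses $[1/\Lambda,\Lambda/\omega]$ once at each temperature.

Since $(1+\delta)^3+(1-\delta)^3=2\omega$, the integrals over one cycle are

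$$\int a\,dt=\frac{\Lambda-\omega/\Lambda}{\delta\sqrt d},\qquad\int b\,dt=\frac{\omega\,(\Lambda/\omega-1/\Lambda)}{\delta\sqrt d}.$$

These are equal, and they lie in $[\eta/2,\eta]$ because $\Lambda\ge2$. Hence $|\varphi|\le\eta$. Also $a\le\eta\delta$ and $b\le2\eta\delta\le\eta$.

The schedule is therefore $\eta$-balanced, with $\int_0^\tau a\ge N\eta/2\ge1$. Each cycle lasts $2(t_++t_-)\le2\delta^{-1}\log\Lambda$. Theorem 1 gives the first assertion.

**Choice of parameters.** Take $\eta=c_2\sqrt\varepsilon$ with $c_2$ a small universal constant. If $\eta\delta\sqrt d\ge2$, run Algorithm 1 with $N=\lceil C\eta^{-1}\log(1/\varepsilon)\rceil$. The error is at most $\varepsilon$. The cost bound follows from $d\delta^{-1}\log\Lambda\le2\mathcal T(d,\delta)$.

If $\eta\delta\sqrt d<2$, then $\mathcal T(d,\delta)\varepsilon^{-1/2}\ge cd^{3/2}$. It suffices to show that $\beta\equiv1$ works with $\tau=C\sqrt d\log(1/\varepsilon)$.

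- If $d^{-1/2}\le\eta$, this schedule is $\eta$-balanced and Theorem 1 applies.
- Otherwise $d\le C/\varepsilon$, and the claim follows from (6) together with
$$\mathrm{KL}(\rho\|\mu_1)\le\Big(1+\log\frac1{\min\mu_1}\Big)\|\rho-\mu_1\|_{\rm TV}\le Cd\,\|\rho-\mu_1\|_{\rm TV}.$$

For the last display, sum $\rho\log(\rho/\mu_1)\le(\rho-\mu_1)(1+\log(1/\mu_1))$ over the states where $\rho>\mu_1$. □

## D PROOF OF THEOREM 3

Let $u(t)=\mathbb EM_t^2$, so $u(0)=d$. By Lemma 3, $\bar\mu(|z|\le cd^{3/4})\le1/4$ for small $c$ and large $d$. Total-variation error at most $1/2$ therefore forces

$$u(\tau)\ge cd^{3/2}.\tag{12}$$

By (2), we have the pointwise bound

$$L_tz^2=2zA+2B\le2(\beta-1)z^2-2c_0\beta^3z^4/d^2+4d.\tag{13}$$

**Part (a).** Dynkin's formula gives $u'\le2\delta u+4d$, also for adaptive schedules. Hence $u(\tau)\le d(1+4\tau)e^{2\delta\tau}$. For large $d$, (12) forces $\tau\ge1$, and then $\tau e^{2\delta\tau}\ge c_3\sqrt d$ for a universal $c_3\in(0,1]$.

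Put $\delta'=\delta+d^{-1/2}$. Then

$$e^{3\delta'\tau}\ge1+\delta'\tau e^{2\delta\tau}\ge1+c_3(1+\delta\sqrt d)\ge(2+\delta\sqrt d)^{c_3}.$$

Taking logarithms gives $T=d\tau\ge(c_3/3)\,\mathcal T(d,\delta)$.

**Part (b).** Here $u'\le-2(1-t/\tau)u+4d$. Thus

$$u(\tau)\le d+4d\int_0^\tau e^{-s^2/\tau}\,ds\le d(1+2\sqrt{\pi\tau}).$$

By (12), $\tau\ge cd$.

**The converse.** For $\beta\le1$, (13) and Jensen's inequality give $u'\le4d-c\min\{u,u^2/d^2\}$. So $u\le Cd^{3/2}$ throughout.

Compare the linear schedule with the one that uses $\beta=1$ during the last $s=K\sqrt d\le\tau$ time units. In that period, the two conditional laws for a single update have KL divergence at most $C(s/\tau)^2(M^2+1)/d^2$. Updates occur at rate $d$. By the chain rule, the two path laws have KL divergence at most

$$Cs(s/\tau)^2\sqrt d=CK^3d^2/\tau^2.$$

Pinsker's inequality and (6) give

$$\|\rho^{\rm out}-\mu_1\|_{\rm TV}\le2e^{-cK}+CK^{3/2}d/\tau.$$

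Choose $K$, and then $\tau/d$, large in terms of $\varepsilon$. □

## E PROOF OF THEOREM 4

Suppose the theorem fails for some $k$. Then, along a sequence $d\to\infty$, there are schedules with at most $k$ crossings, $\tau=o(\sqrt d)$, and total-variation error tending to zero. By Lemma 3, $Y_\tau\Rightarrow\gamma_0$.

**Decomposition of the schedule.** The function $\ell$ is monotone on each of $k+1$ intervals. We can therefore split $[0,\tau]$ into $2k+2$ consecutive, possibly degenerate, intervals of two types.

- On a *contracted* interval, $\ell\le d^{3/4}$. There $b\le8/\sqrt d$, so $\int b\to0$.
- On a *dilated* interval, $\ell\ge d^{3/4}$. There $a\le1/\sqrt d$, so $\int a\to0$.

Pass to a subsequence along which each interval has a fixed type and its integral of $a+b$ converges in $[0,\infty]$.

For $F\in C_c^\infty(\mathbb R)$, (3) gives

$$|\mathbb EF(Y_\tau)-\mathbb EF(Y_t)|\le C_F\int_t^\tau(a+b+1/d)\,ds.\tag{14}$$

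Since $|a'|\le2a$ and $a(\tau)=d^{-1/2}$, we also have

$$a(t)\le d^{-1/2}+2\int_t^\tau a\,ds.\tag{15}$$

If all the limiting integrals were zero, (15) would give $\mathbb EY_0^2=a(0)\to0$. Then (14) would give $Y_\tau\Rightarrow0$, a contradiction.

Let $[t_0,t_1]$ be the last interval with a nonzero limit. By (14), $\mathbb EF(Y_{t_1})\to\gamma_0(F)$ for all $F\in C_c^\infty$. Since $\gamma_0$ is a probability measure, $Y_{t_1}\Rightarrow\gamma_0$.

**Case 1: the interval is dilated.** Here $\int_{t_0}^{t_1}b$ is eventually bounded away from zero. Let $Q$ solve $Q'=-c_0bQ^3$ with $Q(t_0)=d/\ell(t_0)$. Then $Q(t_1)^{-2}\ge2c_0\int_{t_0}^{t_1}b$, so $Q(t_1)$ is bounded.

Put $F_t(y)=(|y|-Q(t))_+^2$. Then $F_{t_0}(Y_{t_0})=0$, and (3) gives

$$(\partial_t+\mathcal G_t)F_t\le2c_0b\,(|y|-Q)_+(Q^3-|y|^3)+4a\le4a.$$

Hence $\mathbb E(|Y_{t_1}|-Q(t_1))_+^2\le4\int_{t_0}^{t_1}a\to0$. This forces $\gamma_0$ to have bounded support, a contradiction.

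**Case 2: the interval is contracted.** For some fixed $s\in(0,1/4]$ and all large $d$, we can choose $t_*\in[t_0,t_1]$ with $\int_{t_*}^{t_1}a=s$. By (15), $a\le2s+o(1)\le1$ on $[t_*,t_1]$. So $\sqrt d\le\ell\le d^{3/4}$ there, and (4) applies.

Let $\xi$ be an independent standard Gaussian. For $F\in C_c^\infty$, set

$$F_t(y)=\mathbb E\,F\Big(y+\xi\sqrt{2\textstyle\int_t^{t_1}a}\Big),\qquad t\in[t_*,t_1].$$

These functions have uniformly bounded Schwartz seminorms and satisfy $\partial_tF_t=-aF_t''$. Since $b\le8/\sqrt d$ and $\kappa^2\le1/d$, (4) gives $|(\partial_t+\mathcal G_t)F_t|\le C_F/\sqrt d$. Integrating,

$$\mathbb EF(Y_{t_1})=\mathbb EF(Y_{t_*}+\sqrt{2s}\,\xi)+O_F(\tau/\sqrt d).$$

Thus $Y_{t_*}+\sqrt{2s}\,\xi\Rightarrow\gamma_0$.

For all $y$ and $r>0$, we have $\mathbb P(|y+\sqrt{2s}\,\xi|\ge r)\ge\mathbb P(\sqrt{2s}\,\xi\ge r)$. Therefore

$$\gamma_0(|y|\ge r)\ge\mathbb P(\sqrt{2s}\,\xi\ge r)\qquad\text{for all }r>0.$$

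The left side is $O(e^{-r^4/12})$, so this fails for large $r$. Both cases are impossible, which proves Theorem 4. □
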